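\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Regularized Deep Linear Networks Have No Degenerate Critical
Points: A Proof By Differentiating Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mehta, Chen, Tang and Hauenstein showed that giving each weight of a
deep linear network its own $L_2$ penalty makes the critical points of
the loss isolated and nondegenerate, for almost all penalty
coefficients. Their proof, and that of a more general theorem of
Lerario, rest on Sard's theorem and go through the sparsity patterns of
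the weights one by one. We give a short elementary proof that does
neither. When the coefficients are algebraically independent, one can
differentiate with respect to them formally. Differentiating the
gradient equations, and then the equation of a null vector of the
Hessian, shows that the null vector is zero. The argument treats dense,
sparse, real and complex critical points at once.
\end{abstract}

\section{Introduction}
The loss function of a neural network often has whole curves and
surfaces of critical points. In a linear network, for instance, a change
of basis in a hidden layer leaves the loss unchanged. The usual weight
decay does not cure this, since it is still invariant under orthogonal
changes of basis. Such flat critical sets are an obstacle both to
counting critical points and to computing them by Newton-type methods.

The main theorem of Mehta, Chen, Tang and Hauenstein \cite{MCTH} is that
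the flatness disappears when each weight is penalized with its own
generic coefficient. The purpose of this paper is to give a simpler
proof. We begin with the model and the existing proofs.

\subsection{Deep Linear Networks}
Fix widths $d_0,\dots,d_{H+1}$ and arbitrary data matrices
$X\in\bR^{d_0\times m}$ and $Y\in\bR^{d_{H+1}\times m}$. A linear network
with $H$ hidden layers has weight matrices $W_k$ of size
$d_k\times d_{k-1}$. We list all their entries in one vector
$w=(w_1,\dots,w_n)$. The loss is
\begin{equation}\label{eq:loss}
  \cL(w)=\tfrac12\,\|W_{H+1}\cdots W_1X-Y\|_F^2,
\end{equation}
and its generalized $L_2$ regularization, with coefficients
$\Lambda=(\lambda_1,\dots,\lambda_n)$, is
\begin{equation}\label{eq:reg}
  \cL^\Lambda(w)=\cL(w)+\tfrac12\sum_{i=1}^n\lambda_iw_i^2 .
\end{equation}
This is a polynomial in $w$, so its gradient and Hessian also make sense
for $w\in\bC^n$. A \emph{critical point} is a zero of the gradient. It is
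\emph{nondegenerate} if the $n\times n$ Hessian is nonsingular there. Its
\emph{sparsity pattern} is $\cN=\{i:w_i\neq0\}$, and it is \emph{dense}
if no weight vanishes.

\subsection{Earlier Works on Regularized Loss Surfaces}
Theorem~1 of \cite{MCTH} states that, for Lebesgue almost all $\Lambda$,
the dense real critical points of $\cL^\Lambda$ are isolated and
nondegenerate. Theorem~2 there extends the statement to every sparsity
pattern. The proofs observe that the derivative of the gradient with
respect to $\Lambda$ is $\diag(w)$, and apply the parametric form of
Sard's theorem. In the sparse case the vanishing weights are first frozen
at zero, so the matrix shown to be nonsingular is the $\cN\times\cN$
block of the Hessian. Bharadwaj and Ho\c{s}ten \cite{BH} build on these
results to count complex critical points.

The full Hessian is covered by an earlier theorem of Lerario
\cite{Lerario}, stated for any smooth real function and a residual set of
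coefficients. Bottman, Cooper and Lerario \cite{BCL} applied it to
networks with smooth activations. Lerario's argument is the closest to
our result, and it is the simplest earlier proof we know that handles the
full Hessian. It splits $\bR^n$ into $2^n$ strata according to the
sparsity pattern. On each stratum it applies Sard's theorem in the
coordinates $w_i^2$, and deduces that the restricted function has
countably many critical points. At each of these it expands the Hessian
determinant in the remaining coefficients and finds a nonzero leading
term. Finally it assembles the good coefficients over all points, slices
and strata.

Our tools are classical. Algebraically independent numbers are the
generic points of Weil \cite{Weil}. The extension of derivations
\cite[Ch.~VIII, \S5]{Lang} is the usual first step towards the algebraic
version of Sard's theorem \cite[Ch.~III, \S10]{Hartshorne}. We need only
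this first step, and we include its proof.

\subsection{Our Contribution}
The contribution is the proof of Theorem~\ref{thm:main} below.
\begin{enumerate}
\item It gives Theorems~1 and~2 of \cite{MCTH}, for the full Hessian, in
one computation. It uses no form of Sard's theorem, no dimension theory,
no stratification and no determinant.
\item It applies unchanged to complex critical points, which are the ones
that homotopy continuation computes.
\item It replaces ``almost all $\Lambda$'' by an explicit sufficient
condition.
\end{enumerate}

Section~\ref{sec:alg} proves the two elementary facts that we need, and
Section~\ref{sec:flat} proves the theorem. Section~\ref{sec:exc} adds a
consequence, and Section~\ref{sec:concl} compares the proofs.

\section{Algebraic Interpretation of Generic Regularization}
\label{sec:alg}
From now on $\cL$ may be any real polynomial in $n$ variables, with
$\cL^\Lambda$ defined by \eqref{eq:reg}. Let $K\subset\bR$ be a countable
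field containing the coefficients of $\cL$. For the loss \eqref{eq:loss},
take the field generated by the entries of $X$ and $Y$.

\subsection{Almost All Coefficients are Independent}
Call $\Lambda\in\bR^n$ \emph{independent} if no nonzero polynomial with
coefficients in $K$ vanishes at $\Lambda$.

\begin{proposition}\label{prop:ae}
Almost every $\Lambda\in\bR^n$ is independent.
\end{proposition}
\begin{proof}
There are countably many nonzero polynomials over $K$, and the real zero
set of each has measure zero.
\end{proof}

\subsection{A Brief Introduction to Derivations}
A \emph{derivation} on a subring $R\subset\bC$ is an additive map
$D:R\to\bC$ such that $D(ab)=a\,Db+b\,Da$. The quotient rule extends it
to the field of fractions of $R$. We apply derivations to vectors and
matrices entrywise. If $D$ vanishes on $K\subset R$, the product rule
gives the chain rule
\begin{equation}\label{eq:chain}
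  D\big(p(w)\big)=\sum_{i=1}^n\frac{\partial p}{\partial w_i}(w)\,Dw_i
\end{equation}
for every polynomial $p$ over $K$ and every $w\in R^n$. Let
$e_1,\dots,e_n$ be the standard basis vectors.

\begin{proposition}\label{prop:der}
Let $\Lambda$ be independent, and let $F$ be a field obtained from
$K(\Lambda)$ by adjoining finitely many complex numbers. For each $i$
there is a derivation $D_i$ on $F$ that vanishes on $K$ and satisfies
$D_i\Lambda=e_i$.
\end{proposition}
\begin{proof}
By independence, $K(\Lambda)$ is a field of rational functions, and on it
we take $\partial/\partial\lambda_i$. It now suffices to extend a
derivation $D$ from a field $E\subset\bC$ to a ring $E[a]$, $a\in\bC$.

For $p\in E[t]$, let $p^D$ be obtained by applying $D$ to the
coefficients of $p$. For any $c\in\bC$, the map
$\delta(p)=p^D(a)+c\,p'(a)$ is additive, agrees with $D$ on $E$, and
satisfies
\[
  \delta(pq)=p(a)\,\delta(q)+q(a)\,\delta(p).
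\]
So $p(a)\mapsto\delta(p)$ is the required extension, provided that
$p(a)=0$ implies $\delta(p)=0$. If $a$ is transcendental over $E$, any
$c$ will do. Otherwise the polynomials vanishing at $a$ are the multiples
of its minimal polynomial $q$. Since $q'$ is nonzero and has smaller
degree, $q'(a)\ne0$. The choice $c=-q^D(a)/q'(a)$ gives $\delta(q)=0$,
and hence $\delta(pq)=0$ for all $p$.
\end{proof}

We may thus differentiate the coordinates of a critical point with
respect to $\lambda_i$ without knowing that the point moves smoothly, or
even persists, when $\Lambda$ is varied.

\section{Flat Stationary Points and Regularization}\label{sec:flat}
The smallest network already shows why vanishing weights are the delicate
case.

\smallskip
\noindent\textit{Example-1:}
Let $\cL=\frac12(w_2w_1-1)^2$. The origin is a critical point of
$\cL^\Lambda$ for every $\Lambda$. The Jacobian matrix of
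$\nabla\cL^\Lambda$ with respect to $(w,\Lambda)$ at the origin is
\[
  \left[\begin{array}{cc|cc}
  \lambda_1&-1&0&0\\ -1&\lambda_2&0&0
  \end{array}\right],
\]
which has rank one when $\lambda_1\lambda_2=1$. Hence the parametric Sard
theorem cannot be applied on the whole weight space
(cf.\ \cite[\S2]{Lerario}).

\subsection{Regularity of All Critical Points}
In the example, the coefficient of a vanishing weight leaves the critical
point where it is, but it shifts one diagonal entry of the Hessian. The
proof shows that this always happens, and that no null vector can survive
the shift.

\begin{theorem}[Regularity for independent coefficients]\label{thm:main}
If $\Lambda$ is independent, then every critical point $w\in\bC^n$ of
$\cL^\Lambda$ is nondegenerate and isolated.
\end{theorem}
\begin{proof}
Let $M=\nabla^2\cL(w)+\diag(\Lambda)$ be the Hessian at $w$, and let
$v\in\bC^n$ satisfy $Mv=0$. Take the derivations $D_1,\dots,D_n$ of
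Proposition~\ref{prop:der} on the field $K(\Lambda,w,v)$.

Applying $D_i$ to the gradient equations
$\nabla\cL(w)+\diag(\Lambda)\,w=0$ gives, by \eqref{eq:chain},
\begin{equation}\label{eq:first}
  M\,D_iw=-w_ie_i .
\end{equation}
Since $M$ is symmetric, multiplying \eqref{eq:first} by $u^\top$ shows
that, for any $u\in\bC^n$,
\begin{equation}\label{eq:kernel}
  Mu=0\quad\Longrightarrow\quad w_iu_i=0\ \text{ for all } i .
\end{equation}

Suppose that $v_j\ne0$ for some $j$. Then $w_j=0$ by \eqref{eq:kernel},
so $M\,D_jw=0$ by \eqref{eq:first}. Using \eqref{eq:kernel} again, with
$u=D_jw$, we get $w_i\,D_jw_i=0$ for all $i$. As $w_i=0$ also implies
$D_jw_i=0$, we conclude that $D_jw=0$.

By \eqref{eq:chain}, $D_j$ therefore kills $\nabla^2\cL(w)$, and
$D_jM=e_je_j^\top$. Apply $D_j$ to $Mv=0$ and multiply by $v^\top$:
\begin{equation}\label{eq:second}
  0=v^\top(D_jM)\,v+v^\top M\,D_jv=v_j^2 .
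\end{equation}
This contradiction shows that $v=0$. So $M$ is nonsingular, and $w$ is
isolated by the inverse function theorem.
\end{proof}

Here $\top$ is the plain transpose, without complex conjugation. The
theorem of \cite{MCTH} follows at once.

\begin{theorem}[Regularity of dense and sparse critical points]
\label{thm:net}
Fix a deep linear network and any data $X,Y$. For almost all $\Lambda$,
all real and complex critical points of $\cL^\Lambda$, of every sparsity
pattern, are nondegenerate and isolated. For every
$\cN\subset\{1,\dots,n\}$, the same is true of the function of
$(w_i)_{i\in\cN}$ obtained from $\cL^\Lambda$ by freezing the other
weights at zero.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:ae} we may assume that $\Lambda$ is independent.
Then so is each subfamily $(\lambda_i)_{i\in\cN}$. Apply
Theorem~\ref{thm:main} to $\cL$ and to its restrictions, all of which are
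polynomials over $K$.
\end{proof}

\begin{remark}
The gradient system in \cite{MCTH} is that of \eqref{eq:reg}, while the
penalty is displayed there as $\frac12\sum\lambda_i^2w_i^2$.
Theorem~\ref{thm:net} holds under both conventions, because
$(\lambda_1^2,\dots,\lambda_n^2)$ is independent whenever $\Lambda$ is.
\end{remark}

\begin{remark}
For rational data, good coefficients can be written down. The
Lindemann--Weierstrass theorem \cite[Ch.~1]{Baker} says that the
exponentials of algebraic numbers that are linearly independent over
$\bQ$ are algebraically independent over $\bQ$. So
$\lambda_i=\varepsilon\exp(2^{(i-1)/n})$, with any rational
$\varepsilon>0$, works for all rational $X$ and $Y$ simultaneously.
\end{remark}

\section{The Set of Exceptional Coefficients}\label{sec:exc}
Coefficients stored in a computer are rational, and so are never
independent. Theorem~\ref{thm:main} nevertheless says something about
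them. We use Hilbert's Nullstellensatz \cite[Ch.~IX, \S1]{Lang}:
polynomials over a field $E\subset\bC$ with no common zero in $\bC^n$
generate the unit ideal of $E[w_1,\dots,w_n]$. Nothing above depends on
this section.

\begin{proposition}
There is a nonzero polynomial $\Delta$ over $K$ such that all complex
critical points of $\cL^\Lambda$ are nondegenerate whenever
$\Delta(\Lambda)\neq0$. In particular, this holds on an open dense set of
coefficients.
\end{proposition}
\begin{proof}
Fix an independent $\Lambda$. By Theorem~\ref{thm:main}, the polynomials
$\partial\cL^\Lambda/\partial w_i$ and $\det\nabla^2\cL^\Lambda$ have no
common complex zero. Apply the Nullstellensatz over $K(\Lambda)$ and
clear denominators to get
\[
  \Delta(\Lambda)=\sum_{i=1}^nA_i\,
  \frac{\partial\cL^\Lambda}{\partial w_i}+B\det\nabla^2\cL^\Lambda
\]
with $\Delta\ne0$ and $A_i,B\in K[\Lambda,w]$. By independence, this is an
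identity of polynomials in $\Lambda$ and $w$. It therefore holds for
every choice of coefficients, and its right side vanishes at any
degenerate critical point.
\end{proof}

\section{Conclusions and Discussion}\label{sec:concl}
The regularization theorem for deep linear networks follows from the
product rule and the symmetry of the Hessian, once ``generic'' is read as
``algebraically independent''.

\smallskip
\noindent\textit{The First Differentiation:}
Equation \eqref{eq:first} is the algebraic form of the observation in
\cite{MCTH} that the gradient has derivative $\diag(w)$ in $\Lambda$. It
settles the dense case by itself, since it puts every $e_i$ in the range
of $M$. Sard's theorem is replaced by the fact that a minimal polynomial
has simple roots.

\smallskip
\noindent\textit{The Second Differentiation:}
Equation \eqref{eq:second} is the familiar first-order perturbation
formula for an eigenvalue of a symmetric matrix. The step that makes it
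usable is that $D_jw$ is itself a null vector, so that \eqref{eq:kernel}
forces it to vanish. We have not seen this step in earlier work. It
replaces the countability, determinant and slicing arguments of
\cite{Lerario}. The strata are not needed because every derivation sends
$0$ to $0$, and so respects the sparsity pattern automatically.

\smallskip
\noindent\textit{Scope:}
We used only that the loss is a polynomial. The proof therefore also
covers biases, skip connections, shared weights and polynomial
activations. It does not cover arbitrary smooth losses, for which
\cite{Lerario,BCL} remain the references.

\end{document}
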